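# The Deterministic Complexity of Projectional Stationarity for Upper-$\mathcal C^2$ Functions over Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods for upper-$\mathcal C^2$ functions on a submanifold are analysed with projectional subgradients, but they are run with projections of ambient subgradients. We determine the cost of this difference. Let $d$ be the dimension of the manifold and $K=\kappa\Delta/\varepsilon^2$, where $\kappa$ is the constant in the descent inequality and $\Delta$ bounds the initial gap. With projectional subgradients, or with randomization, an $\varepsilon$-stationary point is found in $O(K)$ steps. We prove that every deterministic method using ambient subgradients needs $\Omega(dK)$ evaluations, already on a hyperplane and already for $d$ of order $\log K$. We also give a deterministic method that attains $O(dK)$ with function values alone. The same sharp bound follows for directional stationarity in smooth-minus-convex programming.

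## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathcal M}\varphi(x),\tag{1.1}$$
in which $\mathcal M$ is a $d$-dimensional submanifold of a Euclidean space $\mathcal E$ and $\varphi$ is upper-$\mathcal C^2$. Building on the Euclidean method of [1], Kanzow and Lehmann [10] proposed a nonmonotone subgradient method for (1.1) and proved that its accumulation points are stationary.

Their theory requires an element of the projectional subdifferential $\partial_{\mathcal M}\varphi(x)$ at each iterate. They observe that such elements are difficult to obtain, and their experiments use the tangential projection of an ambient subgradient instead [10, Section 5.2]. The two are not interchangeable. Take
$$\varphi(x,t)=x^2+t^2-\max\{|x|,|t|\},\qquad \mathcal M=\{t=0\}.$$
The vector $(0,1)$ is a limiting subgradient at the origin, and its projection is zero. However, $\partial_{\mathcal M}\varphi(0)=\{(\pm1,0)\}$, and the origin is a strict local maximizer on $\mathcal M$.

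We therefore ask: *how many evaluations does projectional stationarity cost when only ambient subgradients are available?* With $K=\kappa\Delta/\varepsilon^2$, the answer is as follows.

| Information | Method | Evaluations |
|---|---|---|
| projectional subgradients | deterministic | $O(K)$ |
| values and ambient subgradients | randomized | $O(K)$ |
| values and ambient subgradients | deterministic | $\Theta(dK)$ |
| values only | deterministic | $\Theta(dK)$ |

The first two rows are routine. The last two are our main results, Theorems 3.5 and 4.4. They hold with absolute constants on every submanifold of positive codimension that is regular at the scale $\sqrt{\Delta/\kappa}$ (Definition 2.2), for all $K$ between a constant and $e^{cd}$. An exponential restriction on $K$ is necessary.

For $\mathcal M=\mathcal E$, ambient and projectional subgradients coincide. Thus a single linear constraint multiplies the deterministic complexity by the dimension. It also removes any worst-case advantage of subgradients over function values.

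The closest earlier results are these. For smooth functions, Carmon et al. [5] proved the lower bound $\Omega(K)$ for deterministic methods in dimension of order $K$. Low dimensions are studied in [8, 17]. For Goldstein stationarity of general Lipschitz functions, deterministic methods cannot be dimension-free [9, 16], and exponential lower bounds have recently appeared [6]. Those bounds do not extend to upper-$\mathcal C^2$ functions, for which the subgradient method finds a small Clarke subgradient in $O(K)$ steps; see also [11] for dimension-free bounds under bounded nonconvexity. Directional stationarity for difference-of-convex problems is obtained in [14] when the pieces of a finite maximum are explicitly available. We know of no earlier bound for upper-$\mathcal C^2$ functions showing that $d$ and $K$ must multiply.

Several ingredients are borrowed. We use a resisting oracle [12], we hide a kink orthogonally to the queries as in [9, 16], and we chain random directions as in [5]. The new device is a sequence of least semiconcave majorants, which lets the chain be exponentially longer than the dimension. Our upper bound uses nested increments, as do lexicographic derivatives [13] and discrete gradients [2]. Its stopping rule is what gives a linear count in $d$, without a logarithmic factor.

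Section 2 fixes the setting. Section 3 presents the method and its complexity. Section 4 proves the lower bound and draws some consequences, and Section 5 discusses the scope of the results.

*Notation.* We write $\hat\partial$, $\partial$ and $\partial_C$ for the regular, limiting and Clarke subdifferentials [15]. The orthogonal projection onto $T_x\mathcal M$ is $\Pi_x$. Open and closed balls are $B_r(x)$ and $\overline B_r(x)$, and $a_+=\max\{a,0\}$. No attempt is made to optimize numerical constants.

## 2 Background Material

### 2.1 Upper-$\mathcal C^2$ Functions with a Global Constant

A function $\psi$ on a Euclidean space is called *$\lambda$-semiconcave* if $\psi-\lambda\|\cdot\|^2$ is concave. Upper-$\mathcal C^2$ functions are exactly those that have this property locally [15, Theorem 10.33].

**Lemma 2.1.** *Let $\psi,\psi'$ be $\lambda$-semiconcave.*

(a) *We have $\emptyset\ne\partial\psi(x)\subseteq\partial_C\psi(x)$, and $w\in\partial_C\psi(x)$ if and only if*
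$$\psi(y)\le\psi(x)+\langle w,y-x\rangle+\lambda\|y-x\|^2\quad\text{for all }y.\tag{2.1}$$
*If $w\in\hat\partial\psi(x)$, then $\partial_C\psi(x)=\{w\}$.*

(b) *If $\psi\le\psi'$ and $\psi(x)=\psi'(x)$, then $\partial_C\psi'(x)\subseteq\partial_C\psi(x)$.*

(c) *A real-valued infimum of $\lambda$-semiconcave functions is $\lambda$-semiconcave.*

(d) *If $\psi$ is bounded below, then $\|w\|^2\le4\lambda(\psi(x)-\inf\psi)$ for $w\in\partial_C\psi(x)$, and $\sqrt{\psi-\inf\psi}$ is $\sqrt\lambda$-Lipschitz.*

*Proof.* Parts (a) and (c) are standard facts about the concave function $\psi-\lambda\|\cdot\|^2$, and (b) follows from (2.1). For (d), take $y=x-w/(2\lambda)$ in (2.1). Inserting the resulting bound on $\|w\|$ into (2.1) gives
$$\psi(y)-\inf\psi\le\big(\sqrt{\psi(x)-\inf\psi}+\sqrt\lambda\,\|y-x\|\big)^2.\qquad\square$$

### 2.2 Submanifolds and Projectional Subgradients

**Definition 2.2.** A $\mathcal C^2$ submanifold $\mathcal M\subseteq\mathcal E$ is *$\rho$-regular* if, for every $x\in\mathcal M$, there is a $\mathcal C^2$ map $F_x$ from $\overline B_\rho(0)\subset T_x\mathcal M$ to $(T_x\mathcal M)^\perp$ such that

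- $F_x(0)=0$, $DF_x(0)=0$ and $\|D^2F_x\|\le1/\rho$;
- the image of $\mathrm R_x(u):=x+u+F_x(u)$ lies in $\mathcal M$ and contains $\mathcal M\cap B_\rho(x)$.

Affine subspaces are $\rho$-regular for every $\rho$, unit spheres are $\frac12$-regular, and every compact submanifold is $\rho$-regular for some $\rho$. The map $\mathrm R_x$ will serve as a retraction. Since $\|DF_x\|\le1$, it is $\sqrt2$-Lipschitz and the singular values of $D\mathrm R_x(u)$ lie in $[1,\sqrt2]$. Hence, for $z=\mathrm R_x(u)$ and all $w\in\mathcal E$,
$$\|\Pi_zw\|\le\|D\mathrm R_x(u)^*w\|\le\sqrt2\,\|\Pi_zw\|.\tag{2.2}$$

The *projectional subdifferential* is $\partial_{\mathcal M}\varphi(x):=\Pi_x\partial(\varphi+\delta_{\mathcal M})(x)$, where $\delta_{\mathcal M}$ is the indicator function. For locally Lipschitz $\varphi$, [10, Lemma 2.6] gives
$$\emptyset\neq\partial_{\mathcal M}\varphi(x)\subseteq\Pi_x\partial\varphi(x).\tag{2.3}$$

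### 2.3 The Oracle Model

**Assumption 2.3.** The manifold $\mathcal M$ is $\rho$-regular of dimension $d\ge1$, and $x^0\in\mathcal M$. The numbers $\kappa,\Delta,\varepsilon>0$ satisfy
$$\Delta\le\kappa\rho^2,\qquad K:=\kappa\Delta/\varepsilon^2\ge1.$$

These data are known to the method. The objective is unknown and belongs to
$$\mathcal F:=\big\{\varphi:\mathcal E\to\mathbb R\ \big|\ \varphi\text{ is }\kappa\text{-semiconcave},\ \varphi(x^0)-\inf\nolimits_{\mathcal E}\varphi\le\Delta\big\}.$$

**Definition 2.4.** Let $x\in\mathcal M$ satisfy $\varphi(x)\le\varphi(x^0)+\varepsilon^2/\kappa$. We call $x$

- an *$\varepsilon$-solution* if $\operatorname{dist}(0,\partial_{\mathcal M}\varphi(x))\le\varepsilon$;
- a *strong $\varepsilon$-solution* if $\|\Pi_xw\|\le\varepsilon$ for all $w\in\partial_C\varphi(x)$.

By (2.3), strong $\varepsilon$-solutions are $\varepsilon$-solutions. The strong condition says that $\varphi'(x;\xi)\ge-\varepsilon\|\xi\|$ for all $\xi\in T_x\mathcal M$, which is approximate directional stationarity.

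An *ambient oracle* for $\varphi$ returns, at any $z\in\mathcal E$, the value $\varphi(z)$ and one vector $w(z)\in\partial\varphi(z)$. Queries off the manifold are allowed. A deterministic method chooses each query as an arbitrary function of the earlier answers, and it must work for every $\varphi\in\mathcal F$ and every such oracle. For lower bounds we may assume that it never repeats a query and that its output is among its queries.

Replacing $\varphi$ by $a\varphi(\cdot/b)$ and $\mathcal M$ by $b\mathcal M$ changes $(\kappa,\Delta,\varepsilon,\rho)$ into $(a\kappa/b^2,a\Delta,a\varepsilon/b,b\rho)$. This preserves $K$, Assumption 2.3 and Definition 2.4. We may therefore give $\kappa$ and $\varepsilon$ any convenient positive values.

## 3 Descent Method and Upper Complexity Bound

In the algorithms and proofs of this section we normalize $\kappa=\varepsilon=1$, so that $\Delta=K$ and $\rho\ge\sqrt K$. Put $r:=1/(1000\sqrt K)$. We begin with a quantitative form of the descent property [10, Lemma 2.12].

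**Lemma 3.1.** *Let $\varphi\in\mathcal F$, let $x\in\mathcal M$ satisfy $\varphi(x)\le\varphi(x^0)$, and set $f:=\varphi\circ\mathrm R_x$. For $u\in B_r(0)$ and $w\in\partial_C\varphi(\mathrm R_x(u))$, the vector $\tilde w:=D\mathrm R_x(u)^*w$ satisfies $\|\tilde w\|\le6\sqrt K$ and*
$$f(u')\le f(u)+\langle\tilde w,u'-u\rangle+4\|u'-u\|^2\quad\text{for all }u'\in\overline B_\rho(0).\tag{3.1}$$
*On $B_r(0)$, the function $f$ is $6\sqrt K$-Lipschitz, and $h:=4\|\cdot\|^2-f$ is convex and $7\sqrt K$-Lipschitz, with $8u-\tilde w\in\partial h(u)$.*

*Proof.* By Lemma 2.1(d), on $B_{\sqrt K}(x)$ we have $\varphi-\inf\varphi\le4K$, and all subgradients there have norm at most $4\sqrt K$. This gives the bound on $\tilde w$ and the Lipschitz constants. Moreover,
$$\|\mathrm R_x(u')-\mathrm R_x(u)-D\mathrm R_x(u)(u'-u)\|\le\|u'-u\|^2/(2\rho).$$
So (2.1) yields (3.1) with the constant $2+\|w\|/(2\rho)\le4$. Finally, (3.1) can be rewritten as $h(u')\ge h(u)+\langle8u-\tilde w,u'-u\rangle$. Thus $h$ has an affine support at every point of $B_r(0)$ and is convex. $\square$

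The main task is to find a point at which the whole subdifferential of a convex function has small diameter. We treat one coordinate at a time, on rapidly shrinking scales. In each coordinate we walk in the direction in which the absolute slope grows. A long walk then forces a large component of the final subgradient, and the next descent step pays for it.

**Algorithm 3.2 (Locating an Almost Smooth Point).**
*Require:* a convex $G$-Lipschitz function $h$ on $B_r(0)\subset\mathbb R^d$, and $0<\gamma\le G$.

1. Set $\alpha:=\gamma/\sqrt d$, $J:=1+G/\alpha$, $u_0:=0$, and
$$\delta_1:=\frac r{4(J+1)},\qquad\delta_{i+1}:=\frac{\alpha}{4GJ}\,\delta_i.$$
2. For $i=1,\dots,d$:
   - With $e_i$ the $i$-th coordinate vector, compute as needed the slopes
   $$s_j:=\frac{h(u_{i-1}+(j+1)\delta_ie_i)-h(u_{i-1}+j\delta_ie_i)}{\delta_i}.$$
   - If $s_0\ge0$, try $j=1,2,\dots$; otherwise try $j=0,-1,-2,\dots$. Stop at the first $j$ with $s_j-s_{j-1}\le\alpha$.
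   - Set $u_i:=u_{i-1}+j\delta_ie_i$ and $g_i:=s_j$.
3. Return $u:=u_d$ and $g:=(g_1,\dots,g_d)$.

**Proposition 3.3.** *Algorithm 3.2 evaluates $h$ at no more than $3d+d\|g\|/\gamma$ points, all in $B_r(0)$. Its output satisfies $\partial h(u)\subseteq\overline B_{2\gamma}(g)$.*

*Proof.* By convexity, $s_j$ is nondecreasing in $j$. Each failed test increases the absolute slope by more than $\alpha$. Slopes inside the ball are bounded by $G$, so each search ends with $|j|\le J$. Since $\delta_{i+1}\le\delta_i/2$, all points used have norm at most $(J+1)\sum_i\delta_i\le r/2$.

If $s_0\ge0$, then $g_i\ge(j-1)\alpha$, and $j+2$ values are used. If $s_0<0$, then $|g_i|\ge|j|\alpha$, and $|j|+3$ values are used. The total is at most
$$\sum_{i=1}^d\Big(3+\frac{|g_i|}\alpha\Big)\le3d+\frac{\sqrt d\,\|g\|}{\alpha}=3d+\frac{d\|g\|}\gamma.$$

At $u_i$, the forward difference quotient with increment $\delta_ie_i$ equals $g_i$, and the backward one is at least $g_i-\alpha$. We have $\|u-u_i\|\le2J\delta_{i+1}$. Moving the base point from $u_i$ to $u$ therefore changes each quotient by at most $4GJ\delta_{i+1}/\delta_i=\alpha$. The $i$-th component of any element of $\partial h(u)$ lies between the two quotients at $u$, hence in $[g_i-2\alpha,g_i+\alpha]$. Summing squares completes the proof. $\square$

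**Algorithm 3.4 (Descent Method with Function Values).** For $k=0,1,2,\dots$:

1. Apply Algorithm 3.2 to $h=4\|\cdot\|^2-\varphi\circ\mathrm R_{x^k}$, in an orthonormal basis of $T_{x^k}\mathcal M$, with $G=7\sqrt K$ and $\gamma=1/16$. Let $(u,g)$ be the output.
2. If $\|g\|\le3/4$, stop and return $\mathrm R_{x^k}(u)$.
3. Set $x^{k+1}:=\mathrm R_{x^k}(u+g/12)$.

**Theorem 3.5.** *Let Assumption 2.3 hold and let $\varphi\in\mathcal F$. Then Algorithm 3.4 returns a strong $\varepsilon$-solution after at most*
$$15d+1944\,d\,\frac{\kappa(\varphi(x^0)-\inf_{\mathcal M}\varphi)}{\varepsilon^2}\le2000\,dK$$
*evaluations of $\varphi$, all at points of $\mathcal M$.*

*Proof.* Suppose inductively that $\varphi(x^k)\le\varphi(x^0)$, and let $z:=\mathrm R_{x^k}(u)$. Lemma 3.1 and Proposition 3.3 give
$$\|\tilde w+g\|\le\tfrac18+8r\le\tfrac14\quad\text{for every }w\in\partial_C\varphi(z).\tag{3.2}$$
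Also $\varphi(z)\le\varphi(x^k)+6\sqrt K\,r=\varphi(x^k)+0.006$.

If $\|g\|\le3/4$, then (2.2) and (3.2) show that $z$ is a strong $\varepsilon$-solution. This last iteration costs at most $15d$ evaluations.

Otherwise (3.2) gives $\langle\tilde w,g\rangle\le-\frac23\|g\|^2$. Since $\|g\|\le6\sqrt K+\frac14$, the point $u+g/12$ lies in $B_\rho(0)$. By (3.1),
$$\varphi(x^{k+1})\le\varphi(z)-\frac{\|g\|^2}{36}\le\varphi(x^k)-\frac{\|g\|^2}{72}.\tag{3.3}$$
This iteration costs at most
$$3d+16d\|g\|\le27d\|g\|^2\le1944\,d\,\big(\varphi(x^k)-\varphi(x^{k+1})\big)$$
evaluations. Summation over $k$ proves the claim. $\square$

For comparison, we record the two cases in which the factor $d$ disappears. The random perturbation below is the familiar one from gradient sampling [4].

**Proposition 3.6.** *Under Assumption 2.3, an $\varepsilon$-solution can be found deterministically from $128K+1$ projectional subgradients. A strong $\varepsilon$-solution can be found with probability one from $128K+1$ calls of an ambient oracle.*

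*Proof.* We change only Step 1 of Algorithm 3.4. In the first case take $u=0$ and $-g\in\partial_{\mathcal M}\varphi(x^k)$. By (2.3), inequality (3.2) holds for at least one $w$, which suffices for (3.3).

In the second case draw $u$ uniformly from $B_r(0)$, query $\mathrm R_{x^k}(u)$, and put $g=-\tilde w$. Almost surely, $h$ is differentiable at $u$. Then $\tilde w$ does not depend on the choice of $w$, so (3.2) holds.

In both cases, each nonfinal iteration decreases $\varphi$ by at least $1/128$. $\square$

## 4 A Matching Lower Bound

A ridge whose normal is orthogonal to the recent queries can be concealed for almost $d$ steps. We need to do this about $K$ times in succession. The difficulty is that the queries soon span the whole space, so a new part of the function cannot be made orthogonal to all of them. We let the minimizer follow a random walk and raise each new paraboloid just enough to respect the old answers. The main estimate shows that these corrections do not accumulate.

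### 4.1 The Euclidean Construction

**Proposition 4.1.** *There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $1\le S\le e^{c_1d}$ be an integer, and put $Q:=(d-2)S$. Consider any rule that determines $x^k\in\mathbb R^d$ from the previous answers $(f_j,g_j)\in\mathbb R\times\mathbb R^d$, $j<k$. Then there are answers and a $600$-semiconcave function $\psi$ such that*

(a) *$f_k=\psi(x^k)$ and $g_k\in\partial_C\psi(x^k)$ for $k=1,\dots,Q$;*

(b) *$\operatorname{dist}(0,\partial\psi(x^k))\ge1/6$ for $k=1,\dots,Q$;*

(c) *$\psi(0)\le0$, and $\psi(x)\ge\frac12\|x\|^2-300S$ for all $x$.*

We first describe the construction. It depends on unit vectors $a_0,\dots,a_{S-1}\in\{\pm d^{-1/2}\}^d$, to be chosen in Lemma 4.2. Define
$$m_0:=0,\qquad m_{s+1}:=m_s+12a_s,\qquad p_s(x):=\|x-m_s\|^2-143s.$$
Divide the queries into rounds $0,\dots,S-1$ of $d-2$ queries each.

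*Before round $s$*, and also for $s=S$, set
$$P_s(x):=\inf\left\{H(x)\ \middle|\ \begin{array}{l}H\text{ is }600\text{-semiconcave},\ H\ge p_s,\\ H(x^k)\ge f_k\text{ for all queries of earlier rounds}\end{array}\right\}.\tag{4.1}$$
The function $p_s$ plus a large constant is admissible. Hence $P_s$ is finite and $600$-semiconcave, and $P_0=p_0$.

*During round $s$*, answer each query with the value and the least-norm Clarke subgradient of
$$\psi_s:=\min\{P_0,\dots,P_s,\ q_0^\pm,\dots,q_{s-1}^\pm\}.$$

*After round $s$*, choose by a fixed rule a unit vector $v_s$ orthogonal to $a_s$ and to $x-m_s$ for every query $x$ of this round. These are only $d-1$ linear conditions. With the abbreviations
$$r=\|x-m_s\|,\qquad\xi=\langle v_s,x-m_s\rangle,\qquad\zeta=\langle a_s,x-m_s\rangle,$$
define
$$q_s^\pm(x):=p_s(x)\mp\xi(1+\zeta)+3(r-1)_+^2.\tag{4.2}$$

The final function is $\psi:=\psi_S$. The pair $q_s^\pm$ creates a ridge through $m_s$, and both sides of the ridge lead in the direction $a_s$.

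We need two elementary properties of (4.2). First, $|\xi(1+\zeta)|\le r+r^2/2$, which gives
$$q_s^\pm\ge p_s-\tfrac32\ \ (r\le1),\qquad q_s^\pm\ge p_s+\tfrac12r^2\ \ (r\ge3),\qquad q_s^\pm\ge p_s-8\ \ (\text{all }r).\tag{4.3}$$
Second, the Hessian of $p_s\mp\xi(1+\zeta)$ lies between $I$ and $3I$, and $(r-1)_+^2$ is the squared distance to a ball. Thus $q_s^\pm$ is differentiable, $5$-semiconcave and strongly convex with modulus $1$. Its gradient vanishes at $z_s^\pm:=m_s\pm\frac23v_s+\frac13a_s$, so
$$\|\nabla q_s^\pm(x)\|\ge\|x-z_s^\pm\|.\tag{4.4}$$

**Lemma 4.2.** *For suitable $c_1$ and $d_0$, the vectors $a_s$ can be chosen so that the following holds. Whenever $0\le i<s\le S$ and $x$ is a query of round $i$, the quantities $n:=s-i$ and $D:=m_s-m_i$ satisfy*
$$\big|\|D\|^2-144n\big|\le\frac n4,\qquad|\langle x-m_i,D\rangle|\le\frac{\sqrt n}{400}\,\|x-m_i\|.\tag{4.5}$$

*Proof.* Choose all signs independently and uniformly. The queries of round $i$ and the point $m_i$ depend only on $a_0,\dots,a_{i-1}$. They are therefore independent of $D=12(a_i+\dots+a_{s-1})$. Conditionally on them, Hoeffding's inequality [7] bounds the failure probability of the second estimate by $2\exp(-d/(288\cdot400^2))$.

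Next, $\|D\|^2/(144n)=d^{-1}\sum_{l=1}^dY_l^2$, where the $Y_l$ are independent normalized sums of $n$ signs. They have variance one and are subgaussian with an absolute constant. Bernstein's inequality [18, Section 2.8] gives
$$\mathbb P\Big(\Big|d^{-1}\sum_lY_l^2-1\Big|>\delta\Big)\le2e^{-c'\delta^2d}\qquad(0<\delta<1)$$
with an absolute $c'>0$. We use $\delta=1/576$.

The total failure probability is at most $4dS^2e^{-c_0d}$ for an absolute $c_0>0$. This is less than one if $c_1=c_0/4$ and $d_0$ is large. $\square$

Fix such a choice, and put $\eta:=10^{-4}$. The next lemma is the main estimate.

**Lemma 4.3.** *For $0\le s\le S$, the following statements hold.*

(a) *Every query of a round $i<s$ has distance greater than $11$ from $m_s$.*

(b) *For all $x$,*
$$p_s(x)\le P_s(x)\le p_s(x)+\big(2\eta\|x-m_s\|^2-\tfrac14\big)_+.$$
*In particular, $P_s=p_s$ on $\overline B_{13}(m_s)$.*

(c) *Every $w\in\partial_CP_s(x)$ satisfies $\|w\|\ge\|x-m_s\|$.*

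*Proof.* Let $x$ be a query of round $i<s$, and write $b:=\|x-m_i\|$. By (4.5),
$$2|\langle x-m_i,D\rangle|\le\frac\eta4b^2+\frac n4.\tag{4.6}$$
Consequently,
$$\|x-m_s\|^2=b^2-2\langle x-m_i,D\rangle+\|D\|^2\ge\tfrac12b^2+143n.\tag{4.7}$$
This proves (a).

For arbitrary $y$, we have $2\langle y-x,D\rangle\le576\|y-x\|^2+\|D\|^2/576$. Also $(1-\frac1{576})\|D\|^2\ge143.5\,n$ by (4.5). Together with (4.6), this gives
$$\begin{aligned}p_i(y)-p_s(y)&=2\langle x-m_i,D\rangle+2\langle y-x,D\rangle-\|D\|^2+143n\\&\le\frac\eta4b^2-\frac n4+576\|y-x\|^2.\end{aligned}$$
By (4.7), $b^2\le4\|y-m_s\|^2+4\|y-x\|^2$. Setting
$$U_s(y):=p_s(y)+\eta\|y-m_s\|^2-\tfrac14,$$
we conclude that
$$p_i(y)\le U_s(y)+577\|y-x\|^2\quad\text{for all }y.\tag{4.8}$$

We claim that
$$f_k\le U_s(x^k)\quad\text{for every query }x^k\text{ of a round }i<s.\tag{4.9}$$
Keep $s$ fixed and argue by induction on $i$. For a query $x^k$ of round $i$, consider
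$$H:=U_s+577\|\cdot-x^k\|^2.$$
This function is $600$-semiconcave. It majorizes $p_i$ by (4.8), and it majorizes the answers of rounds before $i$ by the induction hypothesis, which is vacuous for $i=0$. So $H$ is admissible in the definition of $P_i$, and
$$f_k=\psi_i(x^k)\le P_i(x^k)\le H(x^k)=U_s(x^k).$$
This proves (4.9).

Now let $x$ be any point. The function
$$y\mapsto p_s(y)+2\eta\|y-x\|^2+\big(2\eta\|x-m_s\|^2-\tfrac14\big)_+$$
majorizes both $p_s$ and $U_s$. By (4.9) it is admissible in (4.1), and evaluating it at $x$ proves (b).

Finally, let $w\in\partial_CP_s(x)$ and $r=\|x-m_s\|$. By (b) and (2.1), every vector $e$ satisfies
$$p_s(x)+2\langle x-m_s,e\rangle\le P_s(x+e)\le p_s(x)+2\eta r^2+\langle w,e\rangle+600\|e\|^2.$$
The choice $e=(2(x-m_s)-w)/1200$ yields $\|w-2(x-m_s)\|^2\le4800\eta r^2\le r^2$. This implies (c). $\square$

*Proof of Proposition 4.1.* (a) Let $x^k$ belong to round $i$. For every $s\ge i$ we have $P_s(x^k)\ge f_k$. For $s=i$ this holds because $\psi_i\le P_i$, and for $s>i$ it is part of (4.1).

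We next check $q_s^\pm(x^k)\ge P_s(x^k)$ for $i\le s<S$. If $\|x^k-m_s\|\ge3$, this follows from (4.3) and Lemma 4.3(b). Otherwise Lemma 4.3(a) forces $s=i$. Then $\xi=0$ by the choice of $v_s$, and $q_s^\pm(x^k)\ge p_s(x^k)=P_s(x^k)$.

Thus no later piece changes the value at $x^k$, and $\psi(x^k)=f_k$. Since $\psi\le\psi_i$, Lemma 2.1(b) gives $g_k\in\partial_C\psi(x^k)$.

(b) Suppose that $w\in\hat\partial\psi(x)$ and $\|w\|<1/6$ at some point $x$. By Lemma 2.1, each piece of $\psi$ that is active at $x$ has $w$ as its only Clarke subgradient there.

If $q_s^\pm$ were active, (4.4) would give $\|x-z_s^\pm\|<1/6$. Then $r<1$, $\zeta>1/6$ and $\|x-m_{s+1}\|<13$. Lemma 4.3(b) and (4.3) would imply
$$P_{s+1}(x)=p_{s+1}(x)=p_s(x)+1-24\zeta<p_s(x)-3<q_s^\pm(x),$$
a contradiction.

Hence some $P_s$ is active, and Lemma 4.3(c) gives $\|x-m_s\|<1/6$. If $s<S$, then
$$\min\{q_s^+(x),q_s^-(x)\}=p_s(x)-|\xi|(1+\zeta)\le P_s(x).$$
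One of $q_s^\pm$ would then be active, which we have excluded. So $x\in B_{1/6}(m_S)$.

All queries have distance greater than $11$ from $m_S$. Near each query, all regular subgradients therefore have norm at least $1/6$, and (b) follows by passing to limits.

(c) We have $\psi(0)\le p_0(0)=0$. Each piece is at least $p_s-8$ for its own index $s$, and $\|m_s\|^2\le145S$ by (4.5). Finally,
$$p_s(x)-8\ge\tfrac12\|x\|^2-\|m_s\|^2-143S-8\ge\tfrac12\|x\|^2-300S.\qquad\square$$

### 4.2 Transfer to Submanifolds

The answers in Proposition 4.1 are only Clarke subgradients. One normal direction is enough to realize all of them through ambient limiting subgradients.

**Theorem 4.4.** *There are absolute constants $c,K_0>0$ with the following property. Let Assumption 2.3 hold with $d<\dim\mathcal E$ and $K_0\le K\le e^{cd}$. Then, for every deterministic method, there are $\varphi\in\mathcal F$ and an ambient oracle for $\varphi$ such that none of the first $c\,dK$ queries is an $\varepsilon$-solution.*

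*If $\mathcal M$ is affine, then $\operatorname{dist}(0,\partial_{\mathcal M}\varphi(z))>\varepsilon$ at each of these queries $z\in\mathcal M$, whatever its function value.*

*Proof.* Normalize $x^0=0$, $\kappa=1000$ and $\varepsilon=1/10$. Then $\Delta=10^{-5}K$. Put $S:=\lfloor10^{-13}K\rfloor$, so that
$$\Delta\ge10^8S,\qquad\rho^2\ge10^5S.$$
For suitable $c$ and $K_0$, Proposition 4.1 applies and $Q=(d-2)S\ge c\,dK$.

*Step 1: the answers.* Write $z=(x,t)$ with $x\in T_0\mathcal M\cong\mathbb R^d$ and $t\in(T_0\mathcal M)^\perp$, and fix a unit vector $\nu\in(T_0\mathcal M)^\perp$. Multiplying $F_0$ by a cutoff gives a compactly supported $\mathcal C^2$ map $\tilde F$ with $\|\tilde F\|\le\rho$ and $\tilde F=F_0$ on $B_{\rho/2}(0)$. Set
$$\omega(z):=\langle\nu,t-\tilde F(x)\rangle,\qquad\pi(t):=(\|t\|-\rho/4)_+^2.$$
Choose $\mu>0$ so small that $\pm\mu\omega$ are $1$-semiconcave and $\mu|\omega(z)|\le\frac12\pi(t)+1$ for all $z$.

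When the method queries $z^k=(x^k,t^k)$, pass $x^k$ to the construction of Proposition 4.1 and receive $(f_k,g_k)$. Return
$$f_k+\pi(t^k)-\mu|\omega(z^k)|\qquad\text{and}\qquad w^k:=(g_k,\nabla\pi(t^k))-\mu\sigma_k\nabla\omega(z^k),$$
where $\sigma_k=1$ if $\omega(z^k)\ge0$ and $\sigma_k=-1$ otherwise. This defines a deterministic rule for the points $x^k$. Let $\psi$ be the function that Proposition 4.1 provides for it.

*Step 2: the objective.* Define
$$\overline\varphi(z):=\psi(x)+\pi(t),\qquad\underline\varphi:=\overline\varphi-\mu|\omega|.$$
Both functions are $601$-semiconcave. The returned values are $\underline\varphi(z^k)$, and $w^k\in\partial_C\underline\varphi(z^k)$ by Lemma 2.1(b). Put
$$A_k(z):=\underline\varphi(z^k)+\langle w^k,z-z^k\rangle+1000\|z-z^k\|^2,\qquad\varphi:=\min\{\overline\varphi,A_1,\dots,A_Q\}.$$
By (2.1), $A_k\ge\underline\varphi$, with equality only at $z^k$. Hence $\underline\varphi\le\varphi\le\overline\varphi$ and $\varphi(z^k)=\underline\varphi(z^k)$. Moreover, $\varphi$ is $1000$-semiconcave, $\varphi(0)\le0$, and
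$$\varphi(z)\ge\tfrac12\|x\|^2+\tfrac12\pi(t)-301S.\tag{4.10}$$
Thus $\varphi\in\mathcal F$.

*Step 3: the answers are limiting subgradients.* Near $z^k$, the functions $A_j$ with $j\ne k$ are inactive. If $\omega(z^k)\ne0$, then $\overline\varphi$ is inactive as well, and $w^k=\nabla\varphi(z^k)$.

If $\omega(z^k)=0$, then $A_k$ and $\overline\varphi$ agree at $z^k$, and the derivative of $A_k$ in the direction $\nu$ is smaller by $\mu$. For all small $\tau>0$, we therefore have $\varphi=A_k$ near $z^k+\tau\nu$. Letting $\tau\downarrow0$ gives $w^k\in\partial\varphi(z^k)$. So the answers are those of an ambient oracle for $\varphi$.

*Step 4: no query is a solution.* Let $z^k\in\mathcal M$ satisfy $\varphi(z^k)\le\varphi(0)+\varepsilon^2/\kappa\le S$. By (4.10),
$$\|x^k\|^2+\pi(t^k)\le604S<\rho^2/16.$$
Thus $\|x^k\|<\rho/4$ and $\|z^k\|<\rho$. Near $z^k$, the manifold is the graph of $F_0$, and both $\omega$ and $\pi$ vanish on it. It follows that $\varphi\circ\mathrm R_0=\psi$ near $x^k$.

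If $w\in\hat\partial(\varphi+\delta_{\mathcal M})(\mathrm R_0(x))$ with $x$ near $x^k$, the definition of regular subgradients gives $D\mathrm R_0(x)^*w\in\hat\partial\psi(x)$. Passing to limits, every $w\in\partial(\varphi+\delta_{\mathcal M})(z^k)$ satisfies $D\mathrm R_0(x^k)^*w\in\partial\psi(x^k)$. By (2.2) and Proposition 4.1(b),
$$\|\Pi_{z^k}w\|\ge\frac1{6\sqrt2}>\varepsilon.$$

If $\mathcal M$ is affine, then $\varphi=\psi$ on all of $\mathcal M$, and the condition on the function value is not needed. $\square$

### 4.3 Consequences and Sharpness

For $\mathcal M=\mathcal E$, the members of $\mathcal F$ are difference-of-convex functions $\kappa\|\cdot\|^2-h$. An arbitrary subgradient of $h$ supplies a Clarke subgradient of $\varphi$.

**Corollary 4.5.** *Let $\mathcal M=\mathcal E=\mathbb R^d$ and $K_0\le K\le e^{cd}$. Each of the following tasks has deterministic complexity $\Theta(dK)$:*

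(a) *finding an $\varepsilon$-solution from values and Clarke subgradients;*

(b) *finding a strong $\varepsilon$-solution from values and limiting subgradients.*

*The lower bounds remain true without the condition on the function value in Definition 2.4.*

*Proof.* The upper bounds follow from Theorem 3.5. Normalize as in Theorem 4.4. For (a), take $\varphi=\psi$.

For (b), let the first query be the origin, at the cost of one additional call. Choose $g_k'\in\partial\psi(x^k)$ and set
$$\varphi(x):=\min_{k\le Q}\ \min_{g\in\{g_k,g_k'\}}\big\{f_k+\langle g,x-x^k\rangle+1000\|x-x^k\|^2\big\}.$$
Then $\varphi\ge\psi$, with equality at the queries, so $\varphi\in\mathcal F$. Near $x^k$, only the two pieces with index $k$ matter. They either coincide or are active on opposite half-spaces. Hence $g_k,g_k'\in\partial\varphi(x^k)$. The answers are therefore valid, while $\|g_k'\|\ge1/6>\varepsilon$. $\square$

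The next result shows that the restriction $K\le e^{cd}$ has the right form. It uses a grid search followed by descent, an idea due to Vavasis [17].

**Proposition 4.6.** *Let $\mathcal M$ be the unit sphere in $\mathbb R^{d+1}$, $\Delta=\kappa/4$ and $K\ge1$. Then a strong $\varepsilon$-solution can be found deterministically from $O(dK^{1-2/(d+3)})$ function values. This is $o(dK)$ whenever $(\log K)/d\to\infty$.*

*Proof.* Put $\delta:=3K^{-1/(d+3)}$. If $\delta>1$, Theorem 3.5 already gives the claim.

Otherwise let $x^*$ minimize $\varphi$ on the sphere, and let $w\in\partial_C\varphi(x^*)$. By (3.1), $w$ is normal to the sphere, and $\|w\|\le\kappa$ by Lemma 2.1(d). So (2.1) gives
$$\varphi(x)\le\varphi(x^*)+\tfrac32\kappa\|x-x^*\|^2\qquad(x\in\mathcal M).$$
Evaluate $\varphi$ at $x^0$ and on a $\delta$-net with at most $(3/\delta)^{d+1}=K^{1-2/(d+3)}$ points. Start Algorithm 3.4 from the best of these points. Its gap on $\mathcal M$ is at most $\frac32\kappa\delta^2$, so Theorem 3.5 bounds the remaining work by $O(d+d\delta^2K)$. $\square$

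**Remark 4.7.** In the setting of Theorem 4.4, suppose that a method uses $b$ random bits and at most $N$ calls, and succeeds with positive probability on every instance. Running it for all $2^b$ seeds gives a deterministic method, so $2^b(N+1)>c\,dK$. The bound $O(K)$ of Proposition 3.6 therefore requires at least $\log_2d-O(1)$ random bits.

## 5 Final Remarks

The descent property of upper-$\mathcal C^2$ functions passes from the ambient space to a submanifold, but the dimension-free deterministic complexity does not. In the worst case, a deterministic method spends about $d$ evaluations on each decrease of size $\varepsilon^2/\kappa$. A small random perturbation before each subgradient evaluation removes this cost.

The lower bound concerns oracles that return one subgradient per call. It does not apply when all active pieces of the objective can be inspected, as in an explicitly given clustering problem. Algorithm 3.2 assumes exact function values, and its smallest increments require on the order of $d\log(dK)$ bits. We do not know whether $O(dK)$ evaluations suffice at logarithmic precision. We also leave open the exact complexity for $K>e^{cd}$, where low-dimensional techniques such as those of [3, 8] become relevant.
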